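# On the Price of Unbiased Outputs in Two-Party Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A party that aborts selectively can distort the output of a differentially private (DP) protocol, even if only completed executions are published. Fairness prevents this, but two parties generally cannot have it, and the known bounds for its substitutes add a non-negligible term to $\delta$. We ask whether the damage can be charged to $\varepsilon$ instead, and at what price.

The price is a second run of the mechanism. First, for every mechanism with discrete range, we give an idealized $r$-step scheme in which each party sees at most two independent runs. On every fixed database, the honest output conditioned on not aborting gives *every* outcome its correct probability up to a factor $1\pm O(\log r/r)$. If the abort probability is bounded by a constant in $(0,1)$, the factor is $1\pm O(1/r)$, which is optimal. Thus pure DP stays pure, while the privacy loss towards the other party doubles. Second, we show that the doubling is necessary in this model. We prove this for geometric counting with purely private views and unrestricted abort probability, and for another explicit mechanism even when aborts are rare, unless the number of steps is exponential in the record length. Finally, secure computation with abort turns the scheme into a protocol with the corresponding computational guarantees, provided that inputs are committed and completion has inverse-polynomial probability.

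## 1 Introduction

Suppose that two parties compute an $(\varepsilon,\delta)$-DP statistic of their joint data, and that each will publish the common result. A corrupted party that learns the result first may walk away whenever it dislikes it. The results that survive then have the wrong distribution, and the distortion may depend on the record of a single person.

Meisingseth [17] recently quantified this effect on the honest party's output, with privacy measured over the entire database. Condition that output on not being an abort. Under fairness it has exactly the intended distribution, however often the adversary aborts. Under security-with-abort (SwA), the bound in [17] adds $(e^\varepsilon+1)\gamma$ to $\delta$, where $\gamma$ is the abort probability. Since two-party fairness is generally impossible [5], that work proposes partial fairness [9], for which its bound adds $(e^\varepsilon+1)/p$ to $\delta$, with $p$ a polynomial.

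This puts the loss in the more sensitive parameter. An extra $0.01$ in $\varepsilon$ is usually harmless, whereas an extra $0.01$ in $\delta$ permits exposing someone outright in one execution out of a hundred. We therefore ask:

*Can two parties approach the guarantee of fairness with a small loss in $\varepsilon$ and no additive loss in $\delta$, and what must they give up for it?*

We show that they can, for every mechanism, by letting each party see one extra run of it.

**Summary of contributions.**

1. In an idealized model of stepwise release (Section 3), we construct an $r$-step scheme from two runs of any mechanism (Section 4). Against aborters who know the database and abort with probability at most $\gamma<1$, the conditioned output has pointwise *relative* error
$$\eta=O\big(\min\{1/(1-\gamma),\ \log r\}/r\big).$$
Nothing in this bound depends on the mechanism or the size of its range. With three runs per party, $\eta=O(1/r)$ uniformly in $\gamma$.
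2. We prove lower bounds in the same model (Section 5). Small relative error for all $\gamma<1$ forces some party to see, with positive probability, two nearly independent runs. For an explicit $\varepsilon$-DP mechanism, views with parameter $(2-\xi)\varepsilon$ bring back a $\delta$ linear in $\gamma$, if $\gamma$ is a small constant, the output parameter is below $\ln 2$, and the number of steps is subexponential. Cleve's argument shows that the rate $1/r$ is optimal for constant $\gamma$.
3. Assuming constant-round SwA, we obtain real protocols (Section 6). As a by-product, a coin with heads probability $\rho$ can be tossed in $r$ rounds with bias $O(\rho/r)+\mathrm{negl}$.

### 1.1 Technical Overview

**Rare outcomes.** In the protocols of [9,19], the parties alternately learn fallback values. These are independent decoys until a secret round and equal the true output afterwards. This hides common outcomes but not rare ones. In the natural version for a coin with heads probability $\rho$, the party served first can stop at its first heads. The other party then outputs heads with probability at most $r\rho^2$. The additive error is small, but outcomes with $\rho\ll1/r$ almost disappear.

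**Two runs and a hidden leader.** We draw two runs $V_{+1},V_{-1}$ and only decide which of them is published. If each is chosen with probability $(1\pm\eta)/2$ whatever their values, then every outcome has relative error $\eta$.

The difficulty is that somebody must see each value first. We hide who does by starting at a secret step. Both parties see roughly the sequence $V_{+1},V_{-1},V_{+1},\dots$, without knowing whether they lead or follow. Stopping after the $k$-th value leaves the other party with its $k$-th or its $(k-1)$-th value, about equally likely, so the alternation cancels. We let the alternation fade slowly into uniform choices, and then reach agreement with the secret round of [19].

**Frequent aborts.** A party served at the earliest possible start knows that it leads. This is rare, but it may abort all other executions. We therefore let the start probabilities grow geometrically, and add a rare mode in which one party has a fallback from the outset. The error is then always small compared to the probability of completing.

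**Table 1.** Guarantees for an $(\varepsilon,\delta)$-DP target, ignoring the distinction between statistical and computational DP. The first three rows are as stated in [17].

| Setting | View, w.r.t. honest input | Conditioned output, w.r.t. entire database |
|---|---|---|
| Fairness | $(\varepsilon,\delta)$ | $(\varepsilon,\delta)$ |
| SwA | $(\varepsilon,\delta)$ | $(\varepsilon,\delta+(e^\varepsilon+1)\gamma)$ |
| Partial fairness | $(\varepsilon,\delta+(e^\varepsilon+1)/p)$ | $(\varepsilon,\delta+(e^\varepsilon+1)/p)$ |
| Theorem 1 | $(2\varepsilon,2\delta)$ | $(\varepsilon+O(\eta),(1+\eta)\delta)$ |

### 1.2 Practical Discussion

If the only publisher is known to be honest, it suffices to serve that party first. If the parties need not agree, each can be given its own run. Our scheme is for the remaining case. The public receives one value at nearly its nominal privacy cost, and only the computing parties see more. For $\gamma\le1/2$, a scheme with 2402 steps raises the public $\varepsilon$ by about $0.04$ and keeps $\delta=0$.

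There are two limitations. As under full fairness, the occurrence of an abort can itself carry information, so our output guarantee concerns completed executions. It also concerns a fixed database: if a corrupted party picks its input at random, the guarantee holds for each choice separately.

### 1.3 Related Works

The closest work is [17], from which we take the database-aware aborter and the conditioned output. Aborts in certified DP were studied in [3].

Cleve [5] proved that $r$-round coin tossing has bias $\Omega(1/r)$, and extensions to other distributions appear in [1,20]. Moran, Naor and Segev [19] matched the bound in additive error, and Gordon and Katz [9] treated functionalities with a polynomial-size domain or range. We reuse their secret round, which goes back to [8,10], and their use of authenticated shares. Hiding an asymmetry between the players is also a theme in rational secret sharing [13]. The impossibility result of [9] for large domains and ranges does not apply here, because our aborter may learn a run and still cause an abort.

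Multiplicative guarantees appear in gradual release [2], where they limit the change of odds per round. They also appear in random selection [7,21], where they bound the probabilities of sets from above. DP requires bounds from below as well. For biased coins, [12] gives information-theoretic attacks with bias $\Omega(\rho(1-\rho)/\sqrt r)$. We know of no earlier protocol with two-sided relative error $O(1/r)$ uniformly over all distributions.

### 1.4 Open Directions

We do not know whether the factor $\log r$ is needed with two runs and unrestricted $\gamma$. Nor do we know whether geometric counting admits views better than $2\varepsilon$ when $\gamma$ is small. The price for more than two parties is another natural question.

## 2 Preliminaries and Notation

Party $P_j$ holds $D_j$, and $D=(D_1,D_2)$. A mechanism $\mathcal M$ has a discrete range $\mathcal R$, and $\mu_D$ is the law of $\mathcal M(D)$. It is $(\varepsilon,\delta)$-DP if $\mu_D(S)\le e^\varepsilon\mu_{D'}(S)+\delta$ for all sets $S$ and adjacent $D,D'$. It is $(\alpha,\beta)$-accurate if its error exceeds $\alpha$ with probability at most $\beta$. An ensemble is $(\varepsilon,\delta)$-SIM-CDP if, on every input, it is computationally indistinguishable from a fixed ensemble of $(\varepsilon,\delta)$-DP mechanisms [18].

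We use two standard facts about an $(\varepsilon,\delta)$-DP mechanism [6]. Any randomized function of two independent runs is $(2\varepsilon,2\delta)$-DP. For databases at distance $n$, group privacy gives $\mu_D(S)\le e^{n\varepsilon}(\mu_{D'}(S)+n\delta)$.

We write $x\in(1\pm\eta)y$ for $|x-y|\le\eta y$, and set $\lambda(\eta):=\ln\frac{1+\eta}{1-\eta}$. A *sign* is an element of $\{+1,-1\}$.

## 3 The Idealized Model of Stepwise Release

**Definition 1.** An *$r$-step release scheme* for $\mathcal M$, with $r\ge2$, maps $D$ to a random sequence $X_1,\dots,X_r\in\mathcal R\cup\{\perp\}$ such that $X_{r-1}=X_r=:Y$ has law $\mu_D$. Step $i$ gives $X_i$ to $P_1$ if $i$ is odd, and to $P_2$ otherwise. The values of a party form its *view*. We set $X_0=\perp$.

An *aborter* controls one party and knows $D$. It may *stop* after any of its steps $i$, and then the honest party outputs $\mathrm{Out}=X_{i-1}$. Stopping before step 1 gives $\mathrm{Out}=\perp$, and never stopping gives $\mathrm{Out}=Y$. The *abort probability* is $\mathbb P(\mathrm{Out}=\perp)$, and $\mathrm{Out}_{\ne\perp}$ is $\mathrm{Out}$ conditioned on not being $\perp$.

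Any exactly correct protocol with alternating messages induces such a scheme, provided that a party which has heard nothing outputs $\perp$. Take $X_i$ to be what the recipient of message $i$ would output if no further message came.

**Definition 2.** For $\gamma<1$, a scheme is *$(\eta,\gamma)$-unbiased* if
$$\mathbb P(\mathrm{Out}_{\ne\perp}=s)\in(1\pm\eta)\mu_D(s)$$
for every $D$, every $s\in\mathcal R$, and every aborter with abort probability at most $\gamma$ on $D$. It is *$\eta$-unbiased* if this holds for all $\gamma<1$.

**Lemma 1.** *Let $\mathcal M$ be $(\varepsilon,\delta)$-DP and $(\alpha,\beta)$-accurate, and let the scheme be $(\eta,\gamma)$-unbiased with $\eta<1$. If the abort probability is at most $\gamma$ on every database, then $\mathrm{Out}_{\ne\perp}$ is $(\varepsilon+\lambda(\eta),(1+\eta)\delta)$-DP and $(\alpha,(1+\eta)\beta)$-accurate.*

*Proof.* For adjacent $D,D'$ and any $S$,
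$$\mathbb P_D(\mathrm{Out}_{\ne\perp}\in S)\le(1+\eta)\big(e^\varepsilon\mu_{D'}(S)+\delta\big)\le e^{\varepsilon+\lambda(\eta)}\,\mathbb P_{D'}(\mathrm{Out}_{\ne\perp}\in S)+(1+\eta)\delta .$$
For accuracy, sum Definition 2 over the inaccurate outcomes. $\square$

## 4 Unbiased Release from Two Runs

Fix an integer $m\ge4$ and a database $D$, and write $\mu=\mu_D$. Let $V_{+1},V_{-1}$ be independent samples from $\mu$.

### 4.1 A Fading Alternation

Set $\theta_0=-1$ and $\theta_k=(-1)^{k+1}\max\{0,\,1-(k-1)/m\}$ for $k\ge1$. Then
$$\theta_1=1,\qquad |\theta_k+\theta_{k-1}|\le 1/m\ \ (k\ge1),\qquad \theta_k=0\ \ (k>m).$$

Independently of the samples, draw a uniform sign $\sigma$ and an independent uniform $k^*\in\{m+1,\dots,2m\}$. For $0\le k<k^*$, let $a_k,b_k$ be fresh independent signs with mean $\theta_k$. For $k\ge k^*$, let $a_k=b_k=\sigma$. In particular, $b_0=-1$ and $a_1=+1$.

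**Lemma 2.** *Let $K\in\{1,\dots,2m+1\}$ be a stopping time of the sequence $(V_{a_k})_{k\ge1}$. Let $J$ be $b_K$ or $b_{K-1}$ according to an independent fair coin. Then $\mathbb P(V_J=s)\in(1\pm1/m)\mu(s)$ for all $s$.*

*Proof.* Condition on $V=(V_{+1},V_{-1})$, so that $K$ is a stopping time of $(a_k)$. Given $k^*$, $\sigma$ and all the $a_k$, the sign $b_j$ has mean $\theta_j$ if $j<k^*$. Otherwise it equals $\sigma$, and $\theta_j=0$. Hence
$$2\,\mathbb E[J]=\mathbb E[\theta_K+\theta_{K-1}]+\mathbb E[\sigma\mathbf 1_{K\ge k^*}]+\mathbb E[\sigma\mathbf 1_{K>k^*}].$$
The event $K<k^*$ is determined by $k^*$ and $(a_k)_{k<k^*}$, so it is independent of $\sigma$. The second term is therefore zero, and the third equals $-\mathbb E[\sigma\mathbf 1_{K=k^*}]$. Thus
$$2\,|\mathbb E[J]|\le 1/m+\mathbb P(K=k^*).$$

Let $\tilde K$ be the same stopping rule applied to an infinite sequence of independent signs with means $\theta_1,\theta_2,\dots$. Given $k^*=k$, the vector $(a_1,\dots,a_k)$ is distributed as a prefix of that sequence, because $\theta_k=0$. So
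$$\mathbb P(K=k^*)=\frac1m\sum_{k=m+1}^{2m}\mathbb P(\tilde K=k)\le\frac1m .$$
Consequently $|\mathbb E[J]|\le1/m$, and $\mathbb P(J=j\mid V)\in(1\pm1/m)/2$ for both signs $j$. Removing the conditioning,
$$\mathbb P(V_J=s)=\sum_{j=\pm1}\mathbb E\big[\mathbf 1_{V_j=s}\,\mathbb P(J=j\mid V)\big]\in(1\pm1/m)\mu(s).\qquad\square$$

### 4.2 The Scheme

The scheme $\Sigma_m$ has $r=6m+2$ steps. It secretly picks a mode, independently of everything above.

- **Reserve mode for $P_j$**, with probability $1/m$ for each $j\in\{1,2\}$. Party $P_j$ gets $V_{+1}$ at its steps $i\le r-2$, and $V_{-1}$ at its last step. The other party gets $\perp$ at its steps $i\le r-3$, and $V_{-1}$ afterwards.
- **Regular mode with start $t\in\{3,\dots,2m+2\}$**, with probability $w_t$. Here $X_i=\perp$ for $i<t$. For $k\ge1$, up to step $r$,
$$X_{t+2k-2}=V_{a_k},\qquad X_{t+2k-1}=V_{b_k}.$$

The $w_t$ are proportional to $m^{\min\{t-3,\,m\}/m}$ and sum to $1-2/m$. We set $w_t=0$ for all other $t$. Before normalization, the last $m$ weights all equal $m$. Therefore
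$$w_3\le\frac1{m^2},\qquad w_t\le\frac1m,\qquad 1\le\frac{w_t}{w_{t-1}}\le m^{1/m}\le\min\Big\{\frac32,\ 1+\frac{2\ln m}m\Big\},\tag{1}$$
where the last chain is for $4\le t\le2m+2$. Pairing consecutive starts shows that each parity of $t$ has total weight at least $\frac25(1-\frac2m)\ge\frac15$.

The last two values are both $V_{-1}$ in a reserve mode, and both $V_\sigma$ in the regular mode. So $\Sigma_m$ is a release scheme for $\mathcal M$.

### 4.3 Bounding the Effect of Aborts

Let $\mathrm{Out}^+$ be $\mathrm{Out}$ with $\perp$ replaced by a fresh sample from $\mu$. Let $\pi=\mathbb P(\mathrm{Out}\ne\perp)$.

**Lemma 3.** *For every aborter against $\Sigma_m$ and every $s$,*
$$|\mathbb P(\mathrm{Out}^+=s)-\mu(s)|\le\frac{\min\{4,\ (13+2\ln m)\pi\}}m\,\mu(s).$$

*Proof.* Each of the two bounds survives averaging, so assume that the aborter is deterministic. Let $\tau$ be the step after which it stops if it has received only $\perp$. We put $\tau=0$ if it stops at once, and $\tau=\infty$ if there is no such step.

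Say that a class of executions has *error* $e$ if, conditioned on it, $\mathbb P(\mathrm{Out}^+=s)\in(1\pm e)\mu(s)$ for all $s$. A class has error 1 whenever $\mathrm{Out}^+$ is distributed as $V_J$ for some random sign $J$, since $0\le\mathbb P(V_J=s)\le2\mu(s)$. There are four cases.

*(i) Reserve mode for the aborter.* The output is $\perp$ if the aborter stops by step $r-2$, and $V_{-1}$ otherwise. That decision depends only on $V_{+1}$, so the error is 0.

*(ii) Reserve mode for the honest party.* The output is $\perp$ if $\tau\le1$, and $V_{+1}$ if $2\le\tau\le r-3$. In both cases the error is 0. If $\tau\ge r-2$, the output is one of the two samples, and the error is at most 1.

*(iii) Regular mode, with the aborter's first non-$\perp$ value due after step $\tau$.* Then $t>\tau$, the output is $\perp$, and the error is 0.

*(iv) Regular mode, with that value arriving at a step $i\le\tau$.* Either $t=i$ and the aborter leads, or $t=i-1$ and it follows. These have probabilities $w_i$ and $w_{i-1}$. The sequences $a$ and $b$ play symmetric roles, so in both cases we call the aborter's signs $a$ and the honest party's signs $b$.

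Let $K$ be the number of non-$\perp$ values that the aborter has received when it stops. Replace $K$ by $2m+1$ if it is larger, or if the aborter never stops. This does not affect the output, since $b_k=\sigma$ for $k\ge2m$. For fixed $i$, the rule $K$ is the same stopping time of $(V_{a_k})$ whether the aborter leads or follows.

If it follows, the output is $V_{b_K}$. If it leads, the output is $V_{b_{K-1}}$ for $K\ge2$, and $\perp$ for $K=1$. The event $K=1$ depends only on $V_{a_1}=V_{+1}$, and so is independent of $V_{b_0}=V_{-1}$. Hence, when the aborter leads, $\mathrm{Out}^+$ is distributed as $V_{b_{K-1}}$.

This class thus splits into an even mixture of mass $2\min\{w_i,w_{i-1}\}$ and a remainder of mass $|w_i-w_{i-1}|$. The former has error $1/m$ by Lemma 2, and the latter has error at most 1.

Let $I$ be the set of the aborter's steps $i$ with $3\le i\le\min\{\tau,2m+3\}$. By the four cases, the total error is at most
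$$E=\frac1m\sum_{i\in I}2\min\{w_i,w_{i-1}\}+\sum_{i\in I}|w_i-w_{i-1}|+\frac{\mathbf 1_{\tau\ge r-2}}m .$$
The first term is at most $1/m$. The second is at most $2\max_tw_t\le2/m$, because $w$ is unimodal. So $E\le4/m$.

For the other bound, note that $E=0$ if $\tau\le2$. Otherwise put $W=\sum_{i\in I}w_{i-1}$. Executions in case (ii) complete, as do those in case (iv) where the aborter follows. Hence $\pi\ge1/m+W$. Using (1), we bound the parts of $E$:

- The first term is at most $2W/m\le2\pi/m$.
- The difference at $i=3$ is $w_3\le1/m^2\le\pi/m$.
- The differences at $4\le i\le2m+2$ sum to at most $(2\ln m)W/m\le(2\ln m)\pi/m$.
- The difference at $i=2m+3$ and the last term sum to at most $2/m$. They occur only if $\tau\ge2m+3$. Then $W$ includes all starts of one parity, so $\pi\ge1/5$ and $2/m\le10\pi/m$.

Adding these gives $E\le(13+2\ln m)\pi/m$. $\square$

**Theorem 1.** *For every mechanism $\mathcal M$ and every $m\ge4$, the $(6m+2)$-step scheme $\Sigma_m$ is $(\eta,\gamma)$-unbiased for each $\gamma<1$, with*
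$$\eta=\frac1m\min\Big\{\frac4{1-\gamma},\ 13+2\ln m\Big\}.$$
*Each view is a database-independent randomized function of two independent runs. In particular, the views are $(2\varepsilon,2\delta)$-DP if $\mathcal M$ is $(\varepsilon,\delta)$-DP.*

*Proof.* We have $\mathbb P(\mathrm{Out}^+=s)-\mu(s)=\mathbb P(\mathrm{Out}=s)-\pi\mu(s)$. Divide the bound of Lemma 3 by $\pi\ge1-\gamma$. For the views, note that the scheme uses $D$ only through $V_{+1}$ and $V_{-1}$. $\square$

**Theorem 2.** *For every mechanism and every $m\ge4$, there is a $(4/m)$-unbiased scheme with $6m+4$ steps in which each view is a database-independent randomized function of three independent runs.*

*Proof.* In two initial steps, give each $P_j$ an independent run $Z_j$. Then run $\Sigma_m$, replacing each $\perp$ meant for $P_j$ by $Z_j$.

Condition on the aborter's coins and its own $Z_j$. If it stops before step 2, the output is $\perp$. If it stops after step 2, the output is $Z_1$, which has law $\mu$. Otherwise it acts as an aborter against $\Sigma_m$, since it could make its own replacements, and the output is distributed as $\mathrm{Out}^+$ for that aborter. By Lemma 3, $\mathrm{Out}_{\ne\perp}$ is a mixture of distributions that lie pointwise in $(1\pm4/m)\mu$. $\square$

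## 5 Lower Bounds

In this section, privacy of a view always refers to changes in the other party's input.

### 5.1 Unrestricted Aborts

**Theorem 3.** *Consider an $\eta$-unbiased scheme for any mechanism, with $\eta<1$ and any number of steps. Let $i$ be the first step at which $\nu_D:=\mathbb P_D(X_i\ne\perp)$ is positive for some $D$. Then, for all $D$ and all $u,y\in\mathcal R$,*
$$(1-\eta)^2\,\nu_D\,\mu_D(u)\mu_D(y)\le\mathbb P_D(X_i=u,\,Y=y)\le(1+\eta)^2\,\nu_D\,\mu_D(u)\mu_D(y).$$

*Proof.* We have $i\le r-1$, and we may assume $\nu_D>0$. An aborter that always stops after step $i+1$ produces the output $X_i$. Hence $\mathbb P_D(X_i=u)\in(1\pm\eta)\nu_D\mu_D(u)$.

If this probability is positive, let the recipient of step $i$ stop there unless $X_i=u$, in which case it never stops. Since $X_{i-1}=\perp$, the conditioned output is $Y$ given $X_i=u$. Hence $\mathbb P_D(Y=y\mid X_i=u)\in(1\pm\eta)\mu_D(y)$. Multiply the two bounds. $\square$

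**Corollary 1.** *Let each party hold a non-empty vector of bits. Let $\mathcal M$ output their total plus integer noise with mass proportional to $e^{-\varepsilon|z|}$. If an $\eta$-unbiased scheme for $\mathcal M$, with $\eta<1$, has $(\varepsilon_v,0)$-DP views, then $\varepsilon_v\ge2\varepsilon-2\lambda(\eta)$.*

*Proof.* Take $D$ with $\nu_D>0$. The recipient of step $i$ sees $(X_i,Y)$. Flip one bit of the other party to obtain $D'$. Pure DP gives $\nu_{D'}>0$. There are outcomes $s,s'$ with $\mu_D(s)=e^\varepsilon\mu_{D'}(s)$ and $\mu_{D'}(s')=e^\varepsilon\mu_D(s')$. Theorem 3 at $(s,s)$ and at $(s',s')$ yields
$$e^{\varepsilon_v}\ge\frac{\nu_D}{\nu_{D'}}\,e^{2\varepsilon-2\lambda(\eta)}\qquad\text{and}\qquad e^{\varepsilon_v}\ge\frac{\nu_{D'}}{\nu_D}\,e^{2\varepsilon-2\lambda(\eta)} .$$
One of the two fractions is at least 1. $\square$

### 5.2 Rare Aborts

The attacks above may almost always abort. We now show that the factor 2 does not depend on this, using a packing argument in the style of [11].

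Let $q$ be prime. A record is an affine map $\mathbb F_q\to\mathbb F_q$, and adjacency means adding or removing a record. The mechanism $\mathcal M_q$ picks a uniform $x\in\mathbb F_q$. For $j=1,2$ it then independently picks $z_j\in\mathbb F_q$ with probability proportional to
$$\exp\big(\varepsilon\cdot\#\{g\in D_j:g(x)=z_j\}\big),$$
and it outputs $(x,z_1,z_2)$. This is an exponential mechanism [16]. Adding a record multiplies each weight and the normalizer by factors in $[1,e^\varepsilon]$, so $\mathcal M_q$ is $(\varepsilon,0)$-DP.

**Theorem 4.** *Fix $\varepsilon,\varepsilon'>0$, $\xi\in(0,1]$ and $\gamma\in(0,1/2)$, and let $q\to\infty$. Suppose that a scheme for $\mathcal M_q$ has $r\le q^{\xi/3}$ steps and $((2-\xi)\varepsilon,\,q^{-3})$-DP views. Then there is an aborter, with abort probability at most $\gamma+o(1)$ on every database, for which $\mathrm{Out}_{\ne\perp}$ is $(\varepsilon',\delta')$-DP only if*
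$$\delta'\ge\gamma\Big(1-\frac{e^{\varepsilon'}}{2(1-\gamma)}\Big)-o(1).$$

*Proof.* Let $n=\lceil\ln(q\ln q)/\varepsilon\rceil$. For a pair $g=(g_1,g_2)$ of affine maps, let $D^g$ give $n$ copies of $g_j$ to $P_j$. Call the outcomes $(x,g_1(x),g_2(x))$ *valid*. On $D^g$, the value $Y$ is invalid with probability at most $2qe^{-\varepsilon n}=o(1)$.

Let $B_j$ be the event that the view of $P_j$ contains two distinct valid outcomes. Such outcomes have distinct first coordinates. If $P_2$ has the empty input, the view of $P_1$ does not depend on $g_2$. For uniform $g_2$, it then satisfies $B_1$ with probability at most $r^2/q^2$. By group privacy, the probability of $B_1$ on $D^g$, averaged over $g$, is at most
$$e^{(2-\xi)\varepsilon n}\Big(\frac{r^2}{q^2}+\frac n{q^3}\Big)\le(e^\varepsilon q\ln q)^{2-\xi}\big(q^{2\xi/3-2}+nq^{-3}\big)=o(1).$$
The same holds for $B_2$. Fix a $g$ for which both probabilities are $o(1)$.

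Let $T$ consist of the valid outcomes whose $x$ lies in a fixed set of size $\lfloor\gamma q\rfloor$. Then $\mu_{D^g}(T)=\gamma-o(1)$. Let $H_j$ be the event that the view of $P_j$ meets $T$. Each view contains $Y$, so $H_j$ implies that $Y\in T$, or $Y$ is invalid, or $B_j$ occurs. Thus $\mathbb P(H_j)\le\gamma+o(1)$.

Let $A_j$ control $P_j$ and stop at its first value in $T$. Its abort probability is at most $\mathbb P(H_j)$. Against $A_j$, the output lies in $T$ only if both full views meet $T$ and the honest one does so first. For $j=1$ and $j=2$, these are disjoint subevents of $H_1$. So for some $j$,
$$\mathbb P_{D^g}(\mathrm{Out}_{\ne\perp}\in T)\le\frac{\gamma}{2(1-\gamma)}+o(1).$$

Let the aborter act as this $A_j$ on $D^g$, and never stop on other databases. Adding one copy of $g_j$ to its own input gives an adjacent database, on which the output lies in $T$ with probability $\gamma-o(1)$. The DP inequality for $T$ gives the claim. $\square$

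For $\varepsilon<\varepsilon'<\ln2$ and small $\gamma$, the threshold is sharp. Views with parameter $(2-\xi)\varepsilon$ force $\delta'=\Omega(\gamma)$ unless $r$ is exponential in the record length. Views with parameter $2\varepsilon$ allow $\delta'=0$ with $r$ independent of $q$, by Theorem 1 and Lemma 1.

### 5.3 The Number of Steps

The following is Cleve's bound [5,20], adapted to conditioned outputs. We prove it in Appendix A.

**Proposition 1.** *If some $\mu_D$ is not a point mass, every $(\eta,\gamma)$-unbiased $r$-step scheme has $\eta\ge\gamma/(4r)$.*

## 6 DP Guarantees of Two-Party Protocols

Assume that efficient two-party functionalities can be computed with SwA, against static active adversaries, in constantly many rounds (see [15]). Let $\mathcal M$ run in polynomial time, and let $m$ be polynomially bounded.

We compile $\Sigma_m$ as in [9,19]. The parties first use SwA to compute additive shares of $X_1,\dots,X_r$, sampling the mode and signs up to negligible error. The share of $X_i$ held by the non-recipient carries a one-time authentication tag, whose key goes to the recipient. That share and its tag are sent in round $i$. If a message is missing or invalid, a party outputs its last reconstructed value, or $\perp$ if it has none. Call this protocol $\Pi_m$.

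**Corollary 2.** *Let $\mathcal M$ be $(\varepsilon,\delta)$-DP and suppose $\eta=(13+2\ln m)/m<1$. The protocol $\Pi_m$ has $6m+O(1)$ rounds and satisfies the following against every efficient adversary.*

- *The adversary's view is $(2\varepsilon,2\delta)$-SIM-CDP w.r.t. the honest input.*
- *If the corrupted party is bound to its input, and $\mathbb P(\mathrm{Out}\ne\perp)$ is at least inverse-polynomial on every database, then $\mathrm{Out}_{\ne\perp}$ is $(\varepsilon+\lambda(\eta),(1+\eta)\delta)$-SIM-CDP w.r.t. the entire database.*

*Proof.* By sequential composition [4,14], we may replace share generation by its ideal execution with abort. A simulator gives the adversary uniform shares, with keys and tags of its own making. On receiving $X_i$ from $\Sigma_m$, it sends the matching share with a valid tag. It stops as soon as the adversary withholds or alters a message, and it stops before step 1 if share generation is aborted. This is exact except for sampling error and forgeries, both of which are negligible.

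The simulator is an aborter against $\Sigma_m$ that learns about the honest input only through its view. Theorem 1 gives the first claim. Conditioning on an efficiently testable event of inverse-polynomial probability preserves indistinguishability, so Theorem 1 and Lemma 1 give the second. $\square$

**Corollary 3.** *Under the same assumption, two parties can sample any public, efficiently samplable distribution $\mu$ in $6m+O(1)$ rounds with guaranteed output. Against efficient adversaries, every efficiently testable set $T$ has probability within $\frac4m\mu(T)+\mathrm{negl}$ of $\mu(T)$.*

*Proof.* Run $\Pi_m$, and let each party replace $\perp$ by a local sample. The honest output is indistinguishable from $\mathrm{Out}^+$, so Lemma 3 applies. $\square$

## A Deferred Proofs

### A.1 Proof of Proposition 1

*Proof.* Fix $D$ and $T$ with $\rho=\mu_D(T)\in(0,1/2]$. Let $f$ equal $1$ on $T$, $0$ on $\mathcal R\setminus T$, and $\rho$ at $\perp$. Put $F_i=f(X_i)$. Every aborter that stops with probability at most $\gamma$ satisfies $|\mathbb E f(\mathrm{Out})-\rho|\le\eta\rho$.

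Take $1\le i\le r-1$ and $\ell\in\{i,i+2\}$. Let the recipient of step $i$ decide, with probability $\gamma F_i$, to stop after step $\ell$, and otherwise never stop. Here $\ell=r+1$ also means never stopping. Then
$$\mathbb E f(\mathrm{Out})-\rho=\gamma\,\mathbb E[F_i(F_{\ell-1}-F_r)].$$
Subtracting the two choices of $\ell$ gives
$$\gamma\big(\mathbb E[F_iF_{i+1}]-\mathbb E[F_{i-1}F_i]\big)\le2\eta\rho .$$

Stopping after step 2 with probability $\gamma$ gives $\gamma(\mathbb E[F_1]-\rho)\le\eta\rho$. As $F_0=\rho$, this implies $\gamma(\mathbb E[F_0F_1]-\rho^2)\le\eta\rho$. Sum all these inequalities and use $\mathbb E[F_{r-1}F_r]=\rho$. We obtain $\gamma\rho(1-\rho)\le2r\eta\rho$, and hence $\eta\ge\gamma/(4r)$. $\square$
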